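# Approximation Schemes for Preemptive Weighted Waiting Time and Ordered Norms on One Machine

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a deterministic PTAS for minimizing weighted *waiting* time on a single machine with release dates and preemption. No bound on the processing times or the weights is needed. Equivalently, for every fixed $\epsilon>0$ we find in polynomial time a schedule whose weighted flow time is at most $\mathrm{OPT}+\epsilon(\mathrm{OPT}-\sum_j w_jp_j)$. The quasi-PTAS of Chekuri and Khanna and the PTAS of Armbruster, Rohwedder and Wiese have error $\epsilon\,\mathrm{OPT}$, which can be larger by an unbounded factor. The smaller error was previously attainable only in quasi-polynomial time, and only for quasi-polynomially bounded integer processing times.

The result follows from a theorem on job-dependent convex costs, which matches the optimal cost once all delays are discounted by a factor $1+\epsilon$. The same theorem gives a PTAS for every ordered norm of the weighted flow times or waiting times, for weighted flow time with excluded time intervals, and for weighted tardiness when due dates are ordered like release dates. Finally, unless P = NP, the term $\sum_j w_jp_j$ cannot be replaced by the value of the natural relaxation.

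## 1. INTRODUCTION

We consider jobs that are released over time and served by one preemptive machine. Job $j$ has a release date $r_j$, a processing time $p_j$ and a weight $w_j$. If it completes at time $C_j$, its flow time is $C_j-r_j$ and its waiting time is $C_j-r_j-p_j$. The weighted sums of completion, flow and waiting times differ by constants, but each is a more demanding target for approximation than the one before. Waiting time is the part of the flow time that a scheduler controls. When the machine is lightly loaded, or when a few jobs are both long and heavy, a schedule can have nearly optimal flow time and still waste far more time than necessary.

Chekuri and Khanna [8] gave the first approximation scheme for weighted flow time. It runs in time $n^{O(\ln W\ln P/\epsilon^3)}$, where $P$ and $W$ are the ratios of largest to smallest processing time and weight. Batra, Garg and Kumar [5] obtained a constant factor in pseudo-polynomial time, and Feige, Kulkarni and Li [9] showed how to make such algorithms polynomial. Rohwedder and Wiese [14] reached $2+\epsilon$. Armbruster, Rohwedder and Wiese then gave a PTAS [1], as well as constant factors for $\ell_p$ norms [2].

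These guarantees say nothing about waiting time, for which the known bounds come from more general problems. The algorithm of Bansal and Pruhs [4] for arbitrary cost functions gives a ratio of $O(\log\log P)$ in polynomial time. Armbruster, Rohwedder and Wiese [3] give a $(1+\epsilon)$-approximation for weighted tardiness, and hence for weighted waiting time, in time $2^{\mathrm{poly}((1/\epsilon)^{1/\epsilon}\log(n+p_{\max}))}$, where the processing times are integers bounded by $p_{\max}$. We know of no earlier PTAS for weighted waiting time.

**Results:** Give each job an *origin* $o_j\ge r_j$ and call $x_j=(C_j-o_j)^+$ its *delay*. We allow any origins with $o_j\le r_j+p_j$, any origins ordered like the release dates, and a common generalization of the two (Definition 1.1). Each job has its own nonnegative convex cost function $f_j$ with $f_j(0)=0$. For every fixed $\epsilon>0$ we compute in polynomial time a schedule with

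$$\sum_j f_j\Big(\frac{x_j}{1+\epsilon}\Big)\ \le\ \min\sum_j f_j(x_j),$$

where the minimum is over all schedules (Theorem 1). This gives a PTAS for each of the following objectives, with arbitrary $P$ and $W$:

- weighted waiting time;
- weighted flow time with excluded time intervals, for which [8] gives a quasi-PTAS;
- weighted tardiness, when due dates are ordered like release dates;
- every ordered norm of the weighted flow times or waiting times, such as the sum of the $\ell$ largest.

The first item strengthens the main theorems of both [8] and [1]. For arbitrary due dates and hard deadlines we obtain a weaker, bicriteria guarantee. The exponent of our running time is $2^{O(1/\epsilon^2)}$.

**Techniques:** We start from the framework of [5, 14, 1]. Time is divided into a shifted hierarchy of cells, each cell decides separately which old jobs stay alive in it, and a backlog is passed from a cell to its children. Two obstacles arise beyond flow time.

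First, a long job that hardly waits needs a deadline much finer than the cells of its own scale. Such a job nearly monopolizes the machine. We deduce that a cell contains at most one such deadline, and that the backlog before it can be replaced by a fixed number.

Second, the reduction to small numbers in [9] uses the fact that a job's flow time is at least its size. Waiting time has no such cushion, and an exponentially small rounding error can be costly. We therefore leave the sizes unrounded. We index the backlog by cost, and we prove that, after a cheap set of jobs is postponed, every volume the algorithm needs comes from a precomputed list of polynomial length (Lemma 5). Buying slack from a few extra items is a familiar idea in unsplittable flow [11, 12]. Here it is combined with a short encoding of the items that are larger than the slack.

**Organization:** Section 2 presents the scheme, using a lemma that is proved in Section 3. Sections 4 and 5 derive the applications. Section 6 shows a limit on improving the error term, and Section 7 lists open problems.

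### 1.1 Notation

The numbers $r_j\ge0$, $p_j\ge1$ and $o_j$ are integers given in binary, and $N$ is the input length. Each $f_j:[0,\infty)\to[0,\infty]$ is convex with $f_j(0)=0$. At rational points its value is rational or $\infty$, and can be computed in polynomial time. Note that $f_j$ is nondecreasing and that $f_j(\gamma x)\le\gamma f_j(x)$ for $0<\gamma\le1$. In Section 2, OPT is the minimum of $\sum_jf_j(x_j)$. We write $p(S)=\sum_{j\in S}p_j$ and assume that $k=1/\epsilon$ is an integer.

DEFINITION 1.1. *Job $j$ surrounds job $j'$ if $r_j<r_{j'}$ and $o_{j'}<o_j$. The origins are admissible if $o_j\ge r_j$ for all $j$, and every job $j$ that surrounds another job has $o_j\le r_j+p_j$.*

Number the jobs $1,\dots,n$ by release date, breaking ties by origin. Put $T=r_n+\sum_jp_j$ and $\beta_j=\min_{j'\ge j}o_{j'}$. The sequence $\beta_j$ is nondecreasing, and $r_j\le\beta_j\le o_j$. If $\beta_j<o_j$, then $j$ surrounds some job.

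We use Horn's criterion [13]. Deadlines $d_j$ can all be met if and only if

$$r_s+p(\{j\ge s: d_j\le t\})\le t \tag{1}$$

for every job $s$ and time $t$ for which this set is nonempty. In that case the earliest deadline first rule (EDF) meets them. In particular, some optimal schedule has integer completion times, all at most $T$.

## 2. A SCHEME FOR CONVEX DELAY COSTS

Let $h=29k^2$, $K=2^h$, $\lambda=\lceil\log_2T\rceil+h$ and $Q=2\lambda+1$. A *grid* is specified by $\rho\in\{1,\dots,h\}$ and $a\in\{0,\dots,Q-1\}$. Its shift is $\alpha=\lfloor a2^\lambda/Q\rfloor$. Shifts with an odd denominator are borrowed from shifted quadtrees [7].

The cell lengths of the grid are $1$ and $2^\rho,2^{\rho+h},2^{\rho+2h},\dots$, where the latter sequence stops at its first term that is at least $T$. The *cells* of length $L$ are the intervals $[\alpha+iL,\alpha+(i+1)L)$. The at most two longest cells that meet $[0,T]$ are the *roots*, and we keep only the cells inside them. This gives a forest in which each cell has at most $K$ children. We write $\mathrm{st}(v)$, $\mathrm{end}(v)$ and $|v|$ for the endpoints and length of a cell $v$, and we identify the leaf $[t,t+1)$ with $t$.

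For a non-leaf cell $v$ put

$$y(v)=\mathrm{st}(v)-6k|v|,\qquad z(v)=\mathrm{st}(v)-3k|v|.$$

For a leaf put $y(t)=t+1$. Let $J(v)=\{j:\beta_j<y(v)\}$. This is a prefix of the jobs. It is empty at a root, and it grows from parent to child and from left to right among siblings. The *window* of a cell $v$ with parent $u$ is $A_v=J(v)\setminus J(u)$. Thus each $j\in J(t)$ lies in the window of exactly one cell containing $t$.

DEFINITION 2.1. *A plan may give, in each non-leaf cell $u$, an extension to each job that lies in the window of a child of $u$. An extension is an integer time $d$, and its charge is*
$$\phi_j(d)=f_j\big((d-o_j)^+/(1+\epsilon)\big).$$
*Let $t\in v$ and $j\in A_v$. Job $j$ is open at $t$ if it has an extension larger than $t$ in the parent of $v$, and closed at $t$ otherwise. The plan is valid if for every leaf $t$ and every $s\in J(t)$,*
$$r_s+p(\{j\in J(t):j\ge s,\ j\text{ closed at }t\})\le t.$$

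The charge of a plan is the sum of the charges of its extensions. A job may be charged in several cells.

LEMMA 1. *From a valid plan one can compute a schedule in which $\sum_j\phi_j(C_j)$ is at most the charge of the plan.*

PROOF. Let $d_j$ be the maximum of $o_j$ and all extensions of $j$. Then $\phi_j(d_j)$ is zero or one of the charges. If $d_j\le t$ for a leaf $t$, then $j\in J(t)$ and $j$ is closed at $t$. So validity gives (1) for $0\le t\le T$, and (1) is trivial for other $t$. Apply EDF. □

We next build a good plan, assuming that OPT is finite. Fix an optimal schedule with integer delays $x_j^*\le T$, and fix a grid. Let $g_j$ be the largest power of two not exceeding $\max(1,\epsilon x_j^*)$. Let $d_j$ be the first point of $\alpha+g_j\mathbb Z$ that is at least $o_j+x_j^*$. The optimal schedule meets these deadlines, and $d_j-o_j\le(1+\epsilon)x_j^*$.

The *reference plan* gives $j$ the extension $\min(d_j,\mathrm{end}(u))$ in $u$ whenever some child $v$ of $u$ has $j\in A_v$ and $\mathrm{st}(v)<d_j$. Under this plan, a job $j\in J(t)$ is closed at $t$ exactly when it belongs to $D_t=\{j:d_j\le t\}$. The plan is therefore valid, by (1) and because $r_s\le\beta_s\le t$ for $s\in J(t)$.

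LEMMA 2. *For some grid, the reference plan has charge at most $(1+\epsilon)\mathrm{OPT}$.*

PROOF. Choose $\rho$ and $a$ independently and uniformly. Fix a job $j$ and let $X=(1+\epsilon)x_j^*$. If $X=0$, all charges of $j$ vanish, so assume $X>0$.

At most one extension of $j$ equals $d_j$. Indeed, such an extension is given in the parent of a cell $v$ with $d_j-1\in v$ and $j\in A_v$, and there is at most one such $v$. Its charge is at most $f_j(x_j^*)$.

Any other extension is $\mathrm{end}(u)<d_j$ for a cell $u$ with $j\notin J(u)$. Let $L=|u|$ and $M=6k+1$. Since $o_j\ge\beta_j\ge y(u)$, we have
$$\mathrm{end}(u)-o_j\le Y_L:=\min(X,ML).$$
The charge is zero if $\mathrm{end}(u)\le o_j$. Otherwise it is at most $(Y_L/X)f_j(x_j^*)$, by convexity.

Because $Q$ is odd, $\alpha\bmod L$ is distributed as $\lfloor iL/Q\rfloor$ with $i$ uniform in $\{0,\dots,Q-1\}$. Hence the expected number of points of $\alpha+L\mathbb Z$ in $(o_j,o_j+Y_L]$ is at most $Y_L/L+1/Q$. Each $L\in\{2,4,\dots,2^\lambda\}$ is a cell length with probability at most $1/h$. So the expected charge of the other extensions is at most $f_j(x_j^*)$ times

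$$\frac1h\sum_L\frac{Y_L}{X}\Big(\frac{Y_L}{L}+\frac1Q\Big)\le\frac1h\Big(\sum_{L\le X/M}\frac{M^2L}{X}+\sum_{L>X/M}\frac XL+\frac\lambda Q\Big)\le\frac{4M+1}{h}\le\epsilon.$$

Summing over the jobs proves the lemma. □

Call $j$ an *exception* of $v$ if $j\in J(v)$ and $\mathrm{st}(v)<d_j<\mathrm{end}(v)$. Leaves and roots have no exceptions. The next lemma is the only place where we use the restriction on surrounding jobs.

LEMMA 3. *If $j$ is an exception of $v$, the optimal schedule runs $j$ during all but less than $2k|v|$ time of $[r_j,d_j]$. A cell has at most one exception.*

PROOF. The point $d_j$ is not in $\alpha+|v|\mathbb Z$, so $2g_j\le|v|$. Since $\epsilon x_j^*<2g_j$, we get $d_j-o_j\le2x_j^*<2k|v|$. It follows that $o_j>y(v)>\beta_j$, so $j$ surrounds some job. Admissibility gives $d_j-r_j-p_j\le d_j-o_j<2k|v|$, which is the first claim.

The interval $[y(v),\mathrm{st}(v)]$ has length $6k|v|$ and lies in $[r_j,d_j]$. An exception runs for more than two thirds of it, so there cannot be two. □

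The *breakpoint* $b(v)$ is the deadline of the exception of $v$, or $\mathrm{st}(v)$ if there is none. Call a time a *candidate* if it lies in $(\alpha+g\mathbb Z)\cap[o_j,o_j+4kg]$ for some job $j$ and some power of two $g\le T$. There are polynomially many candidates, and every $d_j$ is one of them.

Section 2.1 uses this structure to compute a plan that is almost as cheap as the reference plan. The outcome is our main theorem.

THEOREM 1. *Consider preemptive scheduling on one machine with admissible origins and convex delay costs as in Section 1.1, and suppose that OPT is finite. For every $\epsilon\in(0,1]$, a schedule with $\sum_jf_j(x_j/(1+\epsilon))\le\mathrm{OPT}$ can be computed deterministically in time $N^{2^{O(1/\epsilon^2)}}$.*

### 2.1 Computing plans

**Backlogs.** For a set $A$ of consecutive jobs, a subset $S\subseteq A$ and a number $e\ge-\infty$, define

$$F(e,A,S)=\max\Big\{e+p(A\setminus S),\ \max_{s\in A}\big(r_s+p(\{j\in A\setminus S:j\ge s\})\big)\Big\}.$$

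This function is nondecreasing in $e$. If $A'$ immediately follows $A$, then
$$F(F(e,A,S),A',S')=F(e,A\cup A',S\cup S').$$

Let $b$ be either $\mathrm{st}(v)$ or a candidate strictly inside $v$. A plan for the subtree of $v$ *tolerates* $(b,e)$ if every leaf $t\in v$ satisfies
$$F(E,\ J(t)\setminus J(v),\ S_t)\le t.$$
Here $S_t$ is the set of jobs of $J(t)\setminus J(v)$ that are open at $t$, and $E$ equals $z(v)$ if $t<b$ and $e$ otherwise. A whole plan is valid if it tolerates $(\mathrm{st}(v),-\infty)$ at each root $v$.

A cell $v$ is *inert* if $J(t)=J(v)$ for all its leaves $t$. The empty plan then tolerates $(b,b)$. A non-inert cell satisfies $y(v)\le\beta_j<\mathrm{end}(v)$ for some $j$. The same inequality holds whenever $j$ can receive an extension in $v$. So the number of non-inert cells, and the number of job–cell pairs that can carry an extension, are both at most $N_0=7k\lambda n$.

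Now fix $(b,e)$ for a non-leaf cell $u$, and fix $(b_v,e_v)$ for each child $v$. We require $b_v=b$ if $b$ is strictly inside $v$. The children and the points $b_v$ cut $u$ into at most $2K$ nonempty *segments*. We use only extensions that are right endpoints of segments. For a segment $\sigma$ in child $v$, define:

- $A_\sigma=A_v$, and $S_\sigma\subseteq A_\sigma$ as the set of jobs that are open on $\sigma$;
- $I_\sigma=z(u)$ if $\sigma$ lies before $b$, and $I_\sigma=e$ otherwise;
- $\theta_\sigma=z(v)$ if $\sigma$ lies before $b_v$, and $\theta_\sigma=e_v$ otherwise.

Suppose that the plan of each child $v$ tolerates $(b_v,e_v)$, and that

$$F(I_\sigma,A_\sigma,S_\sigma)\le\theta_\sigma\quad\text{for every segment }\sigma. \tag{2}$$

Then the combined plan tolerates $(b,e)$, by the two properties of $F$. We show that the reference plan can be assembled in this way. With the breakpoints $b(v)$, each of its extensions is the right endpoint of a segment $\sigma$ with the job in $A_\sigma$.

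LEMMA 4. *There are numbers $e(v)$ such that the reference plan and the pairs $(b(v),e(v))$ satisfy (2) at every non-leaf cell. They equal $-\infty$ at the roots, and $e(v)\le b(v)$ at inert cells.*

PROOF. For $t\in v$ we define $E_v(t)$ from the top down. At a root it is $-\infty$. If $v$ has parent $u$, let
$$E'_v(t)=F(E_u(t),A_v,A_v\setminus D_t).$$
Put $E_v(t)=z(v)$ if $t<b(v)$, and $E_v(t)=E'_v(t)$ otherwise.

If $b(u)$ is strictly inside $v$, the exception of $u$ is also the exception of $v$, so $b(v)=b(u)$. By induction, $E'_v$ is constant on each segment of $v$. Let $e(v)=E_v(b(v))$. Then (2) holds with equality on the segment starting at $b(v)$.

For the other claims, expand $E'_v(t)$ as a maximum of terms of two kinds:

1. $r_s+p(\{j\in D_t\cap J(v):j\ge s\})$ for some $s\in J(v)$;
2. $z(u')+p\big(D_t\cap(J(v)\setminus J(u'))\big)$ for a proper ancestor $u'$ of $v$ with $t<b(u')$.

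Consider a term of the second kind, and let $j$ be the exception of $u'$. The jobs counted in it come after $j$ and are complete by $t<d_j$, so they run entirely within $[r_j,d_j]$. By Lemma 3 the term is at most $\mathrm{st}(u')-k|u'|$. This is at most $t$. If $v$ is not a leaf it is also at most $z(v)$, because $|u'|\ge3|v|$.

A term of the first kind is at most $t$, by validity. Suppose also that $t<b(v)$. The jobs counted in the term run within $[r_s,t]$, where $r_s<y(v)$. By Lemma 3, applied to the exception of $v$, they receive at most $2k|v|$ processing after $y(v)$. So the term is at most $y(v)+2k|v|\le z(v)$.

Thus $E'_v(t)\le z(v)$ for $t<b(v)$, which completes (2). Also $E'_v(t)\le t$ always, and taking $t=b(v)$ gives $e(v)\le b(v)$. □

**Prices.** To test whether $\mathrm{OPT}=0$, find by binary search the last integer time up to $T$ at which each job has zero cost, and run EDF. If $\mathrm{OPT}>0$, we try all grids and all of the polynomially many powers of two $B$ that could satisfy $\mathrm{OPT}\le B<2\,\mathrm{OPT}$.

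Let $\omega=\epsilon B/N_0$. Give an extension $d$ of job $j$ the *price* $\lfloor\phi_j(d)/\omega\rfloor+1$. For the right $B$ and the grid of Lemma 2, the reference plan has price

$$\Pi\le(1+\epsilon)\mathrm{OPT}/\omega+N_0\le3kN_0.$$

We only consider total prices up to $\Gamma=6kN_0$.

The remaining difficulty is that the volumes in (2) can take exponentially many values. The following lemma removes it.

LEMMA 5. *Let items $1,\dots,m$, with $m\le n$, have positive integer sizes $p_j$ and prices $c_j\in\{1,2,\dots\}\cup\{\infty\}$. Let $q,\Gamma\ge2$ be integers. With $(n\Gamma)^{O(q^2)}$ arithmetic operations one can list sets $\mathcal V_1,\dots,\mathcal V_m$ of multiples of $1/n$ with the following property. For every set $S$ with $c(S)\le\Gamma$, there are a set $U$ disjoint from $S$ with $c(U)\le2c(S)/q$, and numbers $V_s\in\mathcal V_s$, such that with $V_0=0$,*

$$p(S\cap[1,s])\ \le\ V_s\ \le\ V_{s-1}+p_s\cdot\mathbf 1[s\in S\cup U]\qquad(1\le s\le m).$$

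**The table.** There is an entry $(v,b,c)$ for each cell $v$ that is a root or a child of a non-inert cell, each possible $b$, and each integer $0\le c\le\Gamma$. An entry is either empty, or stores a number $e$ and a plan for the subtree of $v$ that has price at most $c$ and tolerates $(b,e)$. Inert cells store $e=b$ and the empty plan.

To fill an entry $(u,b,c)$ of a non-inert cell, enumerate a nonempty entry $(v,b_v,c_v)$ for each child, subject to the requirement on $b_v$ above. This fixes the segments and the numbers $\theta_\sigma$. For each segment $\sigma$, apply Lemma 5 with $q=4Kk$ to the jobs of $A_\sigma$ in decreasing order of index. The price of a job is the price of extending it to the end of $\sigma$.

Now scan the jobs of $\bigcup_\sigma A_\sigma$ in decreasing order of index, recording all reachable states. A state consists of the price spent so far and one number $V_\sigma$ for each segment, initially zero. At job $s$ we choose either no extension or the end of a segment $\sigma$ with $s\in A_\sigma$. Then, for each $\sigma$ with $s\in A_\sigma$, we choose a new $V_\sigma$ from the corresponding list of Lemma 5. It may be at most the old value plus $p_s$ if $s$ is open on $\sigma$, and at most the old value otherwise. It must also satisfy

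$$r_s+p(\{j\in A_\sigma:j\ge s\})-V_\sigma\le\theta_\sigma.$$

At the end we require that the price spent is at most $c-\sum_vc_v$. We also require $z(u)+p(A_\sigma)-V_\sigma\le\theta_\sigma$ for all segments before $b$. The *value* of the final state is the minimum of $\theta_\sigma-p(A_\sigma)+V_\sigma$ over the other segments. The entry stores the largest value found, together with the corresponding plan.

Throughout the scan, $V_\sigma$ is a lower bound on the volume of the scanned jobs of $S_\sigma$. So (2) holds when $e$ is the stored value, and every nonempty entry is correct.

LEMMA 6. *Fix the right $B$ and the grid of Lemma 2. Let $\pi(u)$ be the price of the reference plan's extensions in $u$. Let $c(v)$ be the sum of $\lfloor(1+\epsilon)\pi(u)\rfloor$ over the subtree of $v$. Then entry $(v,b(v),c(v))$ is nonempty and stores a number that is at least $e(v)$.*

PROOF. Note that $c(v)\le2\Pi\le\Gamma$. For inert cells the claim follows from Lemma 4. For a non-inert cell $u$, choose the children's entries given by induction. Their stored numbers are at least those of Lemma 4, so the reference sets $S_\sigma$ satisfy (2) with $(b(u),e(u))$.

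Prices are nondecreasing in the extension. Hence $S_\sigma$ has price at most $\pi(u)$ in the instance of Lemma 5 for $\sigma$. Let $U_\sigma$ be the set supplied by that lemma. Extend each job of $U_\sigma$ at least to the end of $\sigma$. Over all segments, this raises the price by at most $2K\cdot2\pi(u)/q=\epsilon\pi(u)$.

With these extensions, the numbers supplied by Lemma 5 are legal choices in the scan. They are at least the open volumes of the reference plan. So every test is passed, and the final value is at least $e(u)$. □

PROOF OF THEOREM 1. For each grid and each $B$, take at every root the nonempty entry with $b=\mathrm{st}(v)$ and smallest $c$. If these entries exist, they form a valid plan. Among these plans keep one of least charge. By Lemma 6, its charge is at most
$$(1+\epsilon)\omega\Pi\le(1+\epsilon)(1+3\epsilon)\mathrm{OPT}.$$
Lemma 1 and convexity give a schedule with

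$$\sum_jf_j\Big(\frac{x_j}{(1+\epsilon)^2(1+3\epsilon)}\Big)\le\mathrm{OPT}.$$

The denominator is at most $1+15\epsilon$, so it suffices to rescale $\epsilon$.

The table has $\mathrm{poly}(N,k)$ entries. Each entry needs $\mathrm{poly}(N,k)^K$ scans, and each scan has $(n\Gamma)^{O(Kq^2)}$ states and transitions. All backlogs and volumes are multiples of $1/n$ of polynomial bit length. Since $Kq^2=2^{O(k^2)}$, the running time is as claimed. □

## 3. SHORT LISTS OF VOLUMES

In this section we prove Lemma 5. Break ties among sizes in a fixed way, so that "larger" is a strict total order. For sets $S$ and $U$, let

$$X_s=\{j\in S\cap[1,s]:\ j\text{ is larger than every item of }U\cap[1,s]\}.$$

The largest item of $U\cap[1,s]$ will absorb the rounding errors made on smaller items. Only the volume of $X_s$ must be known exactly. This set can be large, but we choose $U$ so that it has a short description.

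### 3.1 Choosing the extra items

Call $j\in S\cap[1,s]$ *replaceable at $s$* if some $u\in[1,s]\setminus S$ is larger than $j$ and has $c_u\le qc_j$.

LEMMA 7. *There is a set $U$ disjoint from $S$, with $c(U)\le2c(S)/q$, such that for every $s$:*

1. *for each $u\in[1,s]\setminus S$, the items of $X_s$ smaller than $u$ have total price less than $qc_u$;*
2. *fewer than $q^2$ items of $X_s$ are replaceable at $s$.*

PROOF. We take $U=U_1\cup U_2$.

To build $U_1$, start with all items of $S$ unmarked, and do the following for $s=1,\dots,m$. Suppose there is a $u\in[1,s]\setminus S$ such that the unmarked items of $S\cap[1,s]$ smaller than $u$ have total price at least $qc_u$. Then add $u$ to $U_1$, mark those items, and repeat.

Each item is marked at most once, so $c(U_1)\le c(S)/q$. An item marked by the end of step $s$ is smaller than some item of $U_1\cap[1,s]$. Hence all of $X_s$ is unmarked at that moment, and the stopping condition gives the first property.

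To build $U_2$, note that a replaceable item stays replaceable as $s$ grows. When $j$ first becomes replaceable, fix an item $u(j)$ that witnesses this. If there are never $q^2$ replaceable items, take $U_2=\emptyset$. Otherwise let $s_0$ be the first index at which there are at least $q^2$. For $s\ge s_0$, let $Z_s$ consist of the $q^2$ largest items that are replaceable at $s$.

An item that leaves $Z_s$ never returns, so $\{s:j\in Z_s\}$ is an interval. Each $s\ge s_0$ lies in exactly $q^2$ of these intervals. Color the intervals with $q^2$ colors so that intersecting intervals get different colors. Then every color occurs in every $Z_s$. The items of the cheapest color have price at most $c(S)/q^2$. Let $U_2$ consist of their witnesses, so that $c(U_2)\le c(S)/q$.

For $s\ge s_0$, let $j\in Z_s$ have the cheapest color. Every item of $X_s$ is larger than $u(j)$, and hence larger than $j$. So the replaceable items of $X_s$ lie in $Z_s\setminus\{j\}$. For $s<s_0$ the second property is immediate. □

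### 3.2 Describing the large items

LEMMA 8. *For each $s$, one can list $(n\Gamma)^{O(q^2)}$ sets, without knowing $S$, such that $X_s$ is among them whenever $c(S)\le\Gamma$ and $U$ is as in Lemma 7.*

PROOF. Let $Y$ be the set of items of $X_s$ that are replaceable at $s$, and let $X'=X_s\setminus Y$. We recover $X'$ from $Y$, the number $c(X')$, and a short string of bits.

Scan $[1,s]\setminus Y$ in decreasing order of size. Keep the price $R$ of the part of $X'$ not yet found, and a cap $H$, initially $\infty$. Stop when $R=0$. While $R>0$, the current item $u$ is at least as large as some item of $X_s$. So either $u\in X'$ or $u\notin S$. We decide which as follows.

- If $c_u>R$ or $c_u\ge H$, reject $u$.
- Otherwise, if $c_u\le R/q$, accept $u$.
- Otherwise, read a bit that says whether $u\in X'$. If it says no, set $H=c_u/q$.

The second rule is correct, because $u\notin S$ would give $R<qc_u$ by Lemma 7(1). For the first rule, suppose that a bit rejects $u$. The remaining items of $X'$ are smaller than $u$ and are not replaceable, so each has price less than $c_u/q$. Thus every remaining item of $X'$ always has price below $H$, and of course at most $R$.

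A bit that says yes multiplies $R$ by less than $1-1/q$. So there are at most $q\ln\Gamma+1$ such bits. The first bit that says no makes $H\le\Gamma$, and each later one divides $H$ by at least $q$. Since prices are at least one, there are at most $\log_2\Gamma+1$ of those.

Run this procedure for every set $Y$ of fewer than $q^2$ items, every initial $R\le\Gamma$, and every string of $O(q\log\Gamma)$ bits. The resulting sets $Y\cup X'$ form the list. □

PROOF OF LEMMA 5. Let $\mathcal V_s$ consist of all numbers $p(X)+i\mu/n$, where $X$ is listed in Lemma 8, $\mu$ is zero or the size of an item, and $i\in\{0,\dots,n^2\}$.

Given $S$, take $U$ from Lemma 7. Let $\mu_s$ be the largest size in $U\cap[1,s]$, or zero if this set is empty. Obtain $V_s$ by rounding $V_{s-1}+p_s\mathbf 1[s\in S\cup U]$ down to $p(X_s)+(\mu_s/n)\mathbb Z$. When $\mu_s=0$ no rounding is needed, since the number equals $p(S\cap[1,s])=p(X_s)$.

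The sequence $\mu_s$ is nondecreasing. So the total rounding loss up to step $s$ is at most $\mu_s\le p(U\cap[1,s])$. It follows that $V_s\ge p(S\cap[1,s])\ge p(X_s)$. Every item of $(S\cup U)\cap[1,s]$ outside $X_s$ has size at most $\mu_s$, so $V_s\le p(X_s)+n\mu_s$. Hence $V_s\in\mathcal V_s$. □

## 4. A PTAS FOR WAITING TIME

THEOREM 2. *On one machine with release dates and preemption, and with arbitrary processing times and weights, each of the following can be $(1+\epsilon)$-approximated in time $N^{2^{O(1/\epsilon^2)}}$:*

1. *the weighted waiting time $\sum_jw_j(C_j-r_j-p_j)$;*
2. *the weighted flow time or waiting time, when the machine is unavailable during given disjoint intervals;*
3. *the weighted tardiness $\sum_jw_j(C_j-a_j)^+$, provided that $r_j<r_{j'}$ implies $a_j\le a_{j'}$.*

PROOF. In all three cases use $f_j(x)=w_jx$. The guarantee of Theorem 1 is then an approximation ratio of $1+\epsilon$.

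For the first case take $o_j=r_j+p_j$.

For the second, take $o_j=r_j$ or $o_j=r_j+p_j$. For each excluded interval $[s,t)$ add a job with release date $s$, size $t-s$ and origin $t$. Its cost is infinite for every positive delay.

For the third, take $o_j=\max(a_j,r_j)$. No job surrounds another. The weighted tardiness is the weighted delay plus the nonnegative constant $\sum_jw_j(o_j-a_j)$. □

Adding $\sum_jw_jp_j$ to both sides of the first guarantee gives the promised bound for flow time.

COROLLARY 1. *Let OPT be the optimal weighted flow time. For fixed $\epsilon$, one can compute in polynomial time a schedule with weighted flow time at most $\mathrm{OPT}+\epsilon(\mathrm{OPT}-\sum_jw_jp_j)$.*

Unordered due dates can be handled if their laxities are relaxed slightly.

COROLLARY 2. *Let the due dates be $a_j=r_j+p_j+\ell_j$ with arbitrary $\ell_j\ge0$. Allow $w_j=\infty$ to represent a hard deadline, and suppose that the optimal weighted tardiness OPT is finite. For fixed $\epsilon$, one can compute in polynomial time a schedule with $\sum_jw_j(C_j-a_j-\epsilon\ell_j)^+\le(1+\epsilon)\mathrm{OPT}$.*

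PROOF. Apply Theorem 1 with $o_j=r_j+p_j$ and $f_j(x)=w_j(x-\ell_j)^+$, where $\infty\cdot0=0$. Multiply the resulting inequality by $1+\epsilon$. □

## 5. A PTAS FOR ORDERED NORMS

For a nonnegative vector $v$, let $v_{(\ell)}$ be its $\ell$th largest entry, and let $\mathrm{Top}_\ell(v)$ be the sum of its $\ell$ largest entries. An *ordered norm* has the form $\|v\|=\sum_\ell\eta_\ell\mathrm{Top}_\ell(v)$ with $\eta_\ell\ge0$. The coefficients are part of the input. We reduce such a norm to convex costs by guessing thresholds, following Chakrabarty and Swamy [6].

THEOREM 3. *For admissible origins on one preemptive machine, there is a PTAS for minimizing any ordered norm of the vector $(w_jx_j)_j$. In particular, this holds for weighted flow times and for weighted waiting times.*

PROOF. Let $v^*$ be the optimal vector. The case $v^*=0$ is recognized by EDF, so assume $v^*\ne0$. For each $\ell$, let $\ell'$ be the largest number of the form $\lceil(1+\epsilon)^i\rceil$ that is at most $\ell$. Then $\ell\le(1+\epsilon)\ell'$. Let $\tau_\ell$ be $\max(v^*_{(\ell')},\epsilon v^*_{(1)}/n)$, rounded up to a power of $1+\epsilon$.

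There are polynomially many choices for $\tau_1$. Given $\tau_1$, the thresholds are determined by a monotone sequence of $O(\epsilon^{-1}\log(2n))$ terms, each drawn from $O(\epsilon^{-1}\log(2n/\epsilon))$ values. So we can enumerate them in polynomial time.

For each guess, apply Theorem 1 with $f_j(x)=\sum_\ell\eta_\ell(w_jx-\tau_\ell)^+$. Return the schedule of least norm.

Let $v$ be the vector obtained for the correct guess. Every nonnegative vector $v'$ satisfies $\mathrm{Top}_\ell(v')\le\ell\tau_\ell+\sum_j(v'_j-\tau_\ell)^+$. Apply this to $v'=v/(1+\epsilon)$ and use Theorem 1 to get

$$\frac{\|v\|}{1+\epsilon}\le\sum_\ell\eta_\ell\Big(\ell\tau_\ell+\sum_j(v_j^*-\tau_\ell)^+\Big).$$

By the choice of thresholds,

$$\sum_j(v_j^*-\tau_\ell)^+\le\mathrm{Top}_{\ell'}(v^*)-\ell'v^*_{(\ell')},\qquad \ell\tau_\ell\le(1+\epsilon)^2\ell'v^*_{(\ell')}+(1+\epsilon)\epsilon v^*_{(1)}.$$

For $\epsilon\le1$, the sum of these two bounds is at most $(1+5\epsilon)\mathrm{Top}_\ell(v^*)$. Hence $\|v\|\le(1+\epsilon)(1+5\epsilon)\|v^*\|$. □

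## 6. SUBTRACTING A NATURAL RELAXATION

Corollary 1 measures the error from the lower bound $\sum_jw_jp_j$. One might hope to use the stronger lower bound studied in [8, Section 6]. Let $M_j$ be the average of the times at which $j$ is processed. Then $C_j\ge M_j+p_j/2$, with equality exactly when $j$ is not preempted. The relaxation has value

$$\mathrm{LP}=\min\sum_jw_j(M_j+p_j/2-r_j),$$

where the minimum is over all schedules. This value lies between $\sum_jw_jp_j$ and the optimal weighted flow time OPT. The standard encoding of 3-PARTITION by separating jobs rules out the stronger error term.

PROPOSITION 1. *Unless P = NP, there is no constant $c$ for which a polynomial-time algorithm always achieves weighted flow time at most $\mathrm{OPT}+c(\mathrm{OPT}-\mathrm{LP})$.*

PROOF. Take an instance of 3-PARTITION [10]. It consists of $3m$ integers in $(A/4,A/2)$ with sum $mA$. For each integer, release at time $0$ a job whose size and weight both equal that integer. For $1\le i<m$, release a *separator* of size $1$ and weight $2$ at time $iA+i-1$.

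The sum $\sum_jw_jM_j$ equals the integral of $t$ over all busy times plus the integral of $t$ over the times when separators run. It is minimized exactly by the schedules that never idle before finishing and that run every separator at its release. In particular, LP is easy to compute.

Thus $\mathrm{OPT}=\mathrm{LP}$ if and only if one of these schedules has no preemption. This happens if and only if the partition exists. An algorithm with the stated guarantee would return the value LP precisely in that case. □

## 7. CONCLUSIONS

On a single machine, weighted flow time can be approximated in polynomial time to within an arbitrarily small fraction of the optimal weighted waiting time. Several questions remain. For weighted tardiness with release dates and arbitrary due dates we have only the bicriteria bound of Corollary 2, because Lemma 3 fails when many jobs with positive laxity surround one another. We do not know whether that problem has a PTAS. We also do not know whether Theorem 3 extends to all monotone symmetric norms, or whether waiting time has a scheme whose exponent is independent of $\epsilon$.
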